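# Identification of a nonlinear system and its derivatives from noisy outputs, without stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an unknown nonlinear system and its derivatives can be recovered from a single input–output record whose outputs are measured with noise. Existing guarantees for this problem rely on stability, on repeated experiments or on knowledge of the noise law. We show that none of these is needed. The system may be chaotic and non-uniformly hyperbolic: besides excitation and mixing, we ask only that its Lyapunov exponents be nonzero. The noise is independent, centred and bounded, with unknown law. A polynomial-time Set Membership method returns guaranteed bounds on the regression function and its derivatives. For a function of smoothness $s$ in $d$ variables and any $\eta>0$, the bounds on derivatives of order $j$ shrink as $L^{-(s-j)/(2s+d)+\eta}$ in the record length $L$, outside a set of probability $\eta$. The noise amplitude need only lie below a threshold that does not depend on $L$. Up to $\eta$, this is the optimal exponent of regression with exact regressors. We prove that it cannot be improved, and that a noise threshold is unavoidable.

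## 1 Introduction

Let a discrete-time system be given in the output-error form

$$
\begin{aligned}
z_t&=f(x_t),\qquad y_t=z_t+\xi_t,\\
x_t&=(z_{t-1},\dots,z_{t-m},u_{t-1},\dots,u_{t-m}).
\end{aligned}\tag{1}
$$

The input $u_t\in[-1,1]^{n_u}$ is known, the output $z_t\in[-1,1]$ is seen only through $y_t$, and $\xi_t$ is measurement noise. The regressor $x_t$ has dimension $d=m(1+n_u)$. We want to estimate the smooth function $f$ and its derivatives from one record, with error bounds that tend to zero as the record grows. There are three reasons to study this problem.

*Multi-step prediction and simulation.* Novara, Nicolì and Calafiore [1] describe the following dilemma. Fitting a one-step predictor is a convex problem, but the model may simulate poorly. Minimizing the simulation error is non-convex, and does not certify that the dependence on each regressor has been captured. One would like a tractable method that provably recovers both $f$ and this dependence.

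*Control sensitivity.* A predictive controller acts through the derivatives of future outputs with respect to the inputs. These are built from the derivatives of $f$, so a robust design needs bounds on the latter.

*Chaotic systems.* The main example in [1] is a chaotic circuit driven by a random input. For such a system the simulation error over a long record is uninformative, since even a nearly exact model drifts away from the data. Repeating the experiment does not reproduce the trajectory, so the noise cannot be averaged out in that way either.

**Remark 1.** More data do not cure noise in the regressor. Take $z_t=az_{t-1}+bu_{t-1}$ with $|a|<1$, white input and white noise. The least squares estimate of $a$ converges to $a\operatorname{var}(z)/(\operatorname{var}(z)+\operatorname{var}(\xi))$. Thus the derivative is biased at every positive noise level. ⋆

*Related literature.* In Set Membership identification [1, 2], the error in the regressor is absorbed into a bounded equation error. The resulting bounds need not shrink below the noise level. The consistency theorem for gradients in [1] assumes that noise and regressors are uncorrelated, which fails for (1).

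With exact regressors, the optimal rate for derivatives of order $j$ is $L^{-(s-j)/(2s+d)}$ [3]. Rates for trajectory data with exact regressors are given in [4]. With noisy regressors and independent samples, the problem is one of deconvolution, and the optimal rate is logarithmic for Gaussian errors [5]. Convex methods for incrementally stable models are developed in [6], and are consistent when experiments can be repeated [7]. Iterated regression on estimated latent values is analysed in [8] under a contraction hypothesis.

For chaotic data, alternating between model fitting and trajectory correction is a classical heuristic [9, 10], and learning Jacobians from noisy records remains an active topic [11]. The closest rigorous results are those of Lalley [12] and Lalley and Nobel [13]. They recover orbits of *autonomous* Axiom A or expansive maps from small bounded noise, by averaging over near-repetitions of the record. They also show that orbit recovery can fail for larger noise. Maximum likelihood is shown to be consistent for certain parametrized families in [14]. We know of no polynomial rate for nonparametric, driven, non-uniformly hyperbolic systems under a general noise law, even without a limit on computation.

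*Main contributions.* We give a polynomial-time method whose bounds on $f$ and its derivatives are valid without any assumption on the dynamics (Theorem 1). Our main result, Theorem 2, shows that these bounds shrink at nearly the rate of [3] when the Lyapunov exponents are nonzero and the noise is below a fixed threshold. Theorem 3 transfers the rate to multi-step predictions and sensitivities. Theorem 4 shows that the exponent is optimal. Theorem 5 exhibits chaotic systems that are identifiable at this rate under small noise and indistinguishable under large noise.

Several tools are borrowed. The envelopes come from [2] and the optimized weights from [15]. The first-order correction is in the spirit of [16]. Lemma 2 is a probabilistic relative of Katok's horseshoe construction [17], and Lemma 3 is related to the outlier removal of [18].

*Paper organization.* Sections 2 and 3 fix the notation and the problem. Section 4 describes the method, Section 5 its bounds and Section 6 its optimality. Section 7 contains the example and Section 8 concludes. The proofs are in the Appendix.

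## 2 Notation and preliminaries

We write $|\cdot|$ for the $\ell_\infty$ norm and the matrix norm it induces, and $X=[-1,1]^d$. For a multi-index $\alpha$, $|\alpha|$ is its order. Fix $s>1$ and $B\ge1$. Let $T_xg$ be the Taylor polynomial of $g$ at $x$ that contains all terms of order less than $s$.

**Definition 1.** The class $\mathcal F$ consists of the functions $g$ on $X$ such that, for all $|\alpha|<s$ and $x,x'\in X$,

$$|\partial^\alpha g(x)|\le B,\qquad |\partial^\alpha(g-T_xg)(x')|\le B|x'-x|^{s-|\alpha|}.$$

The case $s=2$ is that of Lipschitz first derivatives, used in [1]. Members of $\mathcal F$ are Lipschitz with constant $\gamma=dB$. Their first-order Taylor remainder is at most $d^2B|x'-x|^{\min(s,2)}$. Constants $C,C_0,C_1,C_2$ depend only on $d,s,B$, and $C$ may change from line to line.

For a stationary Markov chain $(x_t)$ with marginal law $\nu$, put

$$\beta(n)=\mathbb E\sup_S\big|\mathbb P(x_n\in S\mid x_0)-\nu(S)\big|.$$

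This equals the total variation distance between the joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge n}$ and the product of their laws [19].

Let $A_t$ be the $m\times m$ companion matrix with first row $(\partial_1f(x_t),\dots,\partial_mf(x_t))$. The linearization of (1) at fixed input is $e_{t+1}=A_te_t$, and $|A_t|\le\gamma$. For a stationary ergodic trajectory, the *Lyapunov exponents* are the almost sure limits, in $[-\infty,\infty)$, of $N^{-1}$ times the logarithms of the singular values of $A_{N-1}\cdots A_0$.

## 3 Problem formulation

The data are $(u_t,y_t)_{t=1}^L$, generated by (1) with $f\in\mathcal F$. The measured regressor $\tilde x_t$ is $x_t$ with $z$ replaced by $y$. The numbers $m,s,B$ and the noise bound $\mu>0$ are known.

**Assumption 1 (noise).** Given the trajectory $(z,u)$, the $\xi_t$ are independent, have mean zero and satisfy $|\xi_t|\le\mu$.

The noise laws are unknown and may depend on time and on the state. The bound $\mu$ need not be tight.

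**Assumption 2 (excitation).** The process $(x_t)_{t\in\mathbb Z}$ is a stationary Markov chain, its marginal law $\nu$ has a density, and $\beta(n)$ decays exponentially.

The Markov property holds when the inputs are i.i.d. and drawn independently of the past. Exponential mixing then follows, for instance, from Doeblin's condition. The density need not be bounded above or below, and its support is unknown.

**Assumption 3 (dynamics).** No Lyapunov exponent is zero.

Positive exponents and singular Jacobians are allowed. No uniformity along the trajectory is required.

**Problem 1.** From the data, compute in polynomial time bounds on $f$ and its derivatives that

(i) hold on all of $X$ with high probability;

(ii) shrink with $L$, at fixed $\mu$, about as fast as if the regressors were exact.

## 4 Identification method

Let $k=\lceil\log^2L\rceil$ and $n=\lfloor L/(4k(k+1))\rfloor$. We take $L$ large enough that $k\ge2m$ and $n\ge1$. The times $t=2k,6k,10k,\dots$ are the centres of disjoint *windows* $[t-k,t+k]$. We form batches $0,\dots,k$ of $n$ windows each, and label each window by its centre. In window $t$, the samples $y_{t-m},\dots,y_t$ are called *masked*. Let

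$$\mathcal G=X\cap L^{-1}\mathbb Z^d,\qquad \kappa=(1+\gamma)\mu\sqrt{2\log(2kL\,\#\mathcal G)}.$$

Stage $i$ produces bounds $\underline f_i,\overline f_i$ on $f$. These induce bounds on the derivatives as follows. Let $\mathcal P_i(x)$ be the polytope of polynomials $P$ of degree less than $s$ that satisfy $|\partial^\alpha P(x)|\le B$ for all $\alpha$, and

$$\underline f_i(c)-B|c-x|^s\le P(c)\le\overline f_i(c)+B|c-x|^s,\qquad c\in\mathcal G.\tag{2}$$

Put $I_i^0(x)=[\underline f_i(x),\overline f_i(x)]$. For $1\le|\alpha|<s$, put $I_i^\alpha(x)=\{\partial^\alpha P(x):P\in\mathcal P_i(x)\}$. The length of the interval $I_i^\alpha(x)$ is denoted by $W_i^\alpha(x)$.

**Method 1.** With $t$ ranging over batch 0, set

$$
\begin{aligned}
\overline f_0(x)&=\min_t\{y_t+(1+\gamma)\mu+\gamma|x-\tilde x_t|\},\\
\underline f_0(x)&=\max_t\{y_t-(1+\gamma)\mu-\gamma|x-\tilde x_t|\}.
\end{aligned}
$$

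For $i=1,\dots,k$, perform the following steps on batch $i$. Stop if one of the sets involved is empty.

1. *Locate the regressors.* For a sequence $v$ on window $t$ with values in $[-1,1]\cap L^{-1}\mathbb Z$, let $x_j(v)$ be $x_j$ with $z$ replaced by $v$. Call $v$ *admissible* if $|v_j-y_j|\le\mu+1/L$ at all unmasked times and, for $t-k+m\le j\le t+k$,
$$\operatorname{dist}\big(v_j,I^0_{i-1}(x_j(v))\big)\le(1+\gamma)/L.\tag{3}$$
Let $\hat x_t$ be a point of $\{x_t(v):v\text{ admissible}\}$. Let $\rho_t$ be the diameter of this set plus $1/L$.

2. *Estimate the gradient.* For each $c\in\mathcal G$, pick $P\in\mathcal P_{i-1}(c)$ and put $a=\nabla P(c)$. Put $b_\alpha=W^\alpha_{i-1}(c)$ if $|\alpha|=1$, and $b_\alpha=B$ if $|\alpha|\ge2$.

3. *Average.* For each $c\in\mathcal G$, let $h_t=|\hat x_t-c|+\rho_t$. Over weights with $\sum_tw_t=1$, minimize to within $1/L$ the convex function
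$$
\begin{aligned}
\mathcal E(w)={}&\sum_{1\le|\alpha|<s}b_\alpha\Big(\Big|\sum_tw_t(\hat x_t-c)^\alpha\Big|+|\alpha|\sum_t|w_t|\rho_th_t^{|\alpha|-1}\Big)\\
&+B\sum_t|w_t|h_t^s+\kappa\|w\|_2 .
\end{aligned}\tag{4}
$$
Call the attained value $\mathcal E_c$, and compute
$$F_c=\sum_tw_t\big[y_t-a\cdot(\tilde x_t-c)\big].\tag{5}$$

4. *Update the bounds.* Set
$$
\begin{aligned}
\overline f_i(x)&=\min\Big\{\overline f_{i-1}(x),\ \min_c\big(F_c+\mathcal E_c+\gamma|x-c|\big)\Big\},\\
\underline f_i(x)&=\max\Big\{\underline f_{i-1}(x),\ \max_c\big(F_c-\mathcal E_c-\gamma|x-c|\big)\Big\}.
\end{aligned}
$$

The output consists of the intervals $I^\alpha=I_k^\alpha$, whose lengths we denote by $W^\alpha$.

The estimated gradient is what makes the iteration converge. Suppose that the regressors are known to within $r$. Plain averaging would give $f$ to within a multiple of $r$. Step 1 would amplify this error, and nothing would be gained. The correction in (5) reduces the error to a multiple of $\theta r$, where $\theta$ is the error of the gradient. A small but fixed $\theta$ therefore makes the cycle contract. Windows in which the regressor cannot be located reveal themselves through a large $\rho_t$, which (4) penalizes.

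## 5 Uncertainty bounds

The first result solves part (i) of Problem 1.

**Theorem 1.** *Let $f\in\mathcal F$ and let Assumption 1 hold. With probability at least $1-1/L$, Method 1 does not stop early and*

$$\partial^\alpha f(x)\in I_i^\alpha(x)\qquad\text{for all }x\in X,\ |\alpha|<s,\ 0\le i\le k.$$

*For fixed $d,s,B,\mu$, running the method and evaluating an interval take a number of arithmetic operations polynomial in $L$.*

**Proof.** See the Appendix. ∎

Assumptions 2 and 3 play no role here, so the user does not have to verify them. If they fail, the intervals may be wide, but they remain correct.

## 6 Optimality analysis

### 6.1 Rate of convergence

The main result solves part (ii).

**Theorem 2.** *Let $f\in\mathcal F$, let Assumptions 2 and 3 hold, and let $\eta>0$. There is $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0]$ and all sufficiently large $L$, there is a non-random set $S_L\subset X$ with $\nu(S_L)\ge1-\eta$ such that, under Assumption 1 and with probability at least $1-2/L$, the bounds of Theorem 1 hold and*

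$$\sup_{x\in S_L}W^\alpha(x)\le L^{-\frac{s-|\alpha|}{2s+d}+\eta}\qquad\text{for all }|\alpha|<s.$$

**Proof.** See the Appendix. ∎

The threshold $\mu_0$ depends on $\eta,s,B,f$ and the law of the trajectory. It depends neither on $L$ nor on the noise law. The method does not use $\eta$ or the Lyapunov exponents.

In the language of [1], the functions $g\in\mathcal F$ that lie between the final bounds form a Feasible Function Set. Each of them has $T_xg\in\mathcal P_k(x)$. Theorem 2 therefore bounds the diameter of this set in the Sobolev norms on $S_L$. If $f$ is infinitely differentiable, a large $s$ gives the rate $L^{-1/2+\eta}$ for both $f$ and its gradient.

**Remark 2.** Theorems 1 and 2 hold for $n_y$ outputs, with the same proofs. The bounds are formed componentwise, $A_t$ is a block companion matrix, and $\#\mathcal G$ is multiplied by $n_y$ in $\kappa$. Taking $m=1$ covers state-space systems whose state is measured with noise. ⋆

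### 6.2 Multi-step prediction and sensitivities

Let $\hat f$ be the midpoint of $I^0$, clipped to $[-1,1]$. Estimate the gradient by the midpoints of $I^\alpha$, $|\alpha|=1$.

**Theorem 3.** *In the setting and on the event of Theorem 2, fix a horizon $H$. Take an independent copy $(z',u')$ of the trajectory, and simulate $\hat f$ from $x'_1$ with input $u'$. For large $L$, with probability at least $1-H\eta$ over the copy, the following hold for $1\le t\le H$:*

*(i) the simulated output differs from $z'_t$ by $O(L^{-s/(2s+d)+\eta})$;*

*(ii) the sensitivities $\partial z'_t/\partial u'_j$, computed by the chain rule from the estimated gradients along the simulation, have error $O(L^{-(s-1)/(2s+d)+\eta})$.*

**Proof.** See the Appendix. ∎

### 6.3 Lower bound

The constants in Theorem 2 depend on the system. A matching lower bound must therefore hold for one fixed system.

**Theorem 4.** *There is $c_0=c_0(d)>0$ with the following property. Fix $|\alpha|<s$ and any measurable rule that computes an estimate $\hat g$ of $\partial^\alpha f$ from $\mu$ and the data. Then some $f\in\mathcal F$, driven by i.i.d. uniform inputs, satisfies Assumptions 2 and 3 and defeats the rule in this sense. For arbitrarily small values of $\mu$, there is an i.i.d. noise satisfying Assumption 1 such that, for infinitely many $L$,*

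$$\mathbb P\Big(\nu\Big\{|\hat g-\partial^\alpha f|\ge L^{-\frac{s-|\alpha|}{2s+d}}/\log^3L\Big\}\ge c_0\Big)\ge\frac14 .$$

**Proof.** See the Appendix. ∎

## 7 Example: a forced chaotic map

For $|v|\le1/5$, let $\chi_v(\phi)=\phi+v\sin\phi$ and $G_v(\phi)=2\chi_v^{-1}(2\phi)$, viewed as maps of $\mathbb R/2\pi\mathbb Z$. The function $\cos G_v(\phi)$ is analytic, even and $2\pi$-periodic in $\phi$. Hence

$$f^\pm(\cos\phi,u)=\cos G_{\pm u/5}(\phi)$$

defines two analytic systems with $m=n_u=1$. They differ almost everywhere. At $u=0$ both reduce to the Chebyshev map $8z^4-8z^2+1$. Both have a critical point at $z=0$ for every input, so they are not uniformly expanding.

**Theorem 5.** *With i.i.d. uniform inputs, $f^+$ and $f^-$ have stationary regimes that satisfy Assumption 2 and have a positive Lyapunov exponent. For each of them, there is a noise satisfying Assumption 1 with $\mu=2$ under which $y_1,\dots,y_L$ are fair independent signs, independent of $u_1,\dots,u_L$.*

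**Proof.** See the Appendix. ∎

At small noise, Theorem 2 identifies these systems at a rate close to $L^{-1/2}$. At large noise, no record of any length can tell them apart. Thus Theorem 2 is false without a threshold, whatever the method.

## 8 Conclusions

Below a fixed noise level, a mixing and excited system with nonzero Lyapunov exponents can be identified from noisy outputs almost as fast as from exact regressors. This includes its derivatives, and it is achieved in polynomial time with guaranteed bounds.

The result has limits. We do not know whether the loss $\eta$ and the exceptional set can be removed at a fixed noise level. Zero exponents and unmeasured process disturbances are not covered. The threshold $\mu_0$ is not explicit. The degree of the polynomial running time grows with $d$, and we make no claim about performance on short records.

## Appendix: Theorem proofs

**Proof of Theorem 1.** The stage 0 bounds are valid because $f$ is $\gamma$-Lipschitz and $|\tilde x_t-x_t|\le\mu$. Suppose that the bounds of stage $i-1$ are valid. Then $T_xf\in\mathcal P_{i-1}(x)$ for every $x$. The true outputs, rounded to the grid, form an admissible sequence, so $|x_t-\hat x_t|\le\rho_t$.

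Put $\zeta_t=\xi_t-a\cdot(\tilde x_t-x_t)$. Taylor expansion at $c$ gives

$$F_c-f(c)=\sum_tw_t\zeta_t+\sum_{1\le|\alpha|<s}g_\alpha\sum_tw_t(x_t-c)^\alpha+\sum_tw_tR_t,$$

where $|g_\alpha|\le b_\alpha$ and $|R_t|\le Bh_t^s$. Moreover,

$$|(x_t-c)^\alpha-(\hat x_t-c)^\alpha|\le|\alpha|\rho_th_t^{|\alpha|-1}.\tag{6}$$

Hence $|F_c-f(c)|\le\mathcal E_c$ whenever $|\sum_tw_t\zeta_t|\le\kappa\|w\|_2$.

Condition on the trajectory and on all the noise except that of the masked samples of batch $i$. This fixes $a$ and $w$. The $\zeta_t$ are then independent, centred and bounded by $(1+\gamma)\mu$. By Hoeffding's inequality, the required estimate fails with probability at most $1/(kL\,\#\mathcal G)$. A union bound over $i$ and $c$ proves validity.

Step 1 is forward and backward reachability in a layered graph whose vertices are $m$-tuples of grid values. Step 2 consists of linear programs of fixed dimension. Step 3 is a second-order cone program, in which the term $\kappa\|w\|_2$ confines $w$ to a bounded region. These problems have polynomial size, and there are polynomially many of them. ∎

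The proof of Theorem 2 uses three lemmas. Note that $W_i^0$ is $2\gamma$-Lipschitz, and that all the intervals decrease with $i$.

**Lemma 1 (from values to derivatives).** *Suppose that the bounds of stage $i$ are valid. Let $Q$ be a cube of side $h\in[1/L,1]$. Suppose that $W_i^0\le\delta$ on a set $S\subset Q\cap X$ of volume at least $\sigma h^d$, where $\delta\ge1/L$. Then, for every $x\in X$ within distance $h$ of $Q$,*

$$W_i^\alpha(x)\le C_\sigma(\delta+h^s)h^{-|\alpha|},\qquad1\le|\alpha|<s,$$

*where $C_\sigma$ depends only on $\sigma,d,s,B$.*

*Proof.* Let $P\in\mathcal P_i(x)$ and $R=P-T_xf$. By (2), $|R(c)|\le W_i^0(c)+2B|c-x|^s$ on $\mathcal G$. The polynomial $R$ has bounded coefficients, and every point of $S$ is within $1/L$ of $\mathcal G$. Thus $|R|\le C(\delta+h^s)$ on $S$.

The Remez inequality [20] states that $\sup_Q|R|\le(4d/\sigma)^{\deg R}\sup_S|R|$. Rescale $Q$ to unit size and use the equivalence of norms on polynomials of bounded degree. ∎

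Given $K,\ell,M$, call a time $t$ *hyperbolic* if every sequence $e_j\in\mathbb R^m$ satisfies

$$|e_t|\le\frac1{2K}\max_{|j-t|\le\ell}|e_j|+M\max_{-\ell\le j-t<\ell}|e_{j+1}-A_je_j|.\tag{7}$$

**Lemma 2 (long hyperbolic stretches).** *Let Assumptions 2 and 3 hold, and let $0<\eta<1/2$. There are $K\ge2$, $\ell\in\mathbb N$, $M\ge1$ and $\epsilon,c_1>0$ with the following property. If $\nu(X_0)\ge1-\epsilon$, there is a set $X_1$ with $\nu(X_1)\ge1-\eta$ such that, for every $J\ge1$, the event*

$$E=\{\text{every }|t|\le J\ell\text{ is hyperbolic and has }x_t\in X_0\}$$

*satisfies $\mathbb P(E\mid x_0)\ge c_1K^{-\eta J}$ almost surely on $\{x_0\in X_1\}$.*

*Proof.* Choose $\lambda>0$ so that all the exponents have modulus greater than $2\lambda$. We use the multiplicative ergodic theorem for possibly singular matrices over an invertible ergodic shift [21]. It gives a stationary splitting $\mathbb R^m=V_t^-\oplus V_t^+$ with $A_tV_t^-\subset V_{t+1}^-$ and $A_tV_t^+=V_{t+1}^+$. Almost surely, for all large $N$, the product $A_{N-1}\cdots A_0$ contracts $V_0^-$ and expands $V_0^+$ by a factor of at least $e^{2\lambda N}$.

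Let $\pi_t^\pm$ be the projections of this splitting. By stationarity, with probability tending to one as $N\to\infty$, all solutions of $e_{t+1}=A_te_t$ on $[-N,N]$ satisfy

$$|e_0|\le e^{-2\lambda N}\big(|\pi^-_{-N}||e_{-N}|+|\pi^+_N||e_N|\big).$$

The law of $|\pi_t^\pm|$ does not depend on $t$. So, with $K=e^{\lambda N}$ and for each $j$, the probability that all solutions satisfy

$$|e_{jN}|\le K^{-1}\max\big(|e_{(j-1)N}|,|e_{(j+1)N}|\big)\tag{8}$$

tends to one.

The blocks $Y_j=(x_{jN},\dots,x_{(j+1)N-1})$ form a stationary Markov chain. Call its marginal law $\bar\nu$. Let $\Gamma_j$ be the event that (8) holds for all solutions and that all entries of $Y_{j-1}$ and $Y_j$ lie in $X_0$. This event is determined by these two blocks.

Put $p=\lceil\lambda^{-1}\log\gamma\rceil+2$ and $\ell=(p+1)N$. Suppose that $\Gamma_{j'}$ holds for $|j'-j|<p$, and let $jN\le t<(j+1)N$. Iterating (8) shows that a solution on $[(j-p)N,(j+p)N]$ satisfies

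$$|e_t|\le\gamma^NK^{-p}\max|e|\le K^{-2}\max|e|.$$

On this interval, an arbitrary sequence differs from the solution with the same initial value by at most $2\ell\gamma^{2\ell}\max_\tau|e_{\tau+1}-A_\tau e_\tau|$. So, if $K\ge2$, the time $t$ is hyperbolic with $M=4\ell\gamma^{2\ell}$.

It remains to bound from below the probability of a long run of the events $\Gamma_j$. Define

$$
\begin{aligned}
\Pi^+(Y_0,S)&=\mathbb P(\Gamma_1\cap\Gamma_2,\ Y_2\in S\mid Y_0),\\
\Pi^-(Y_0,S)&=\mathbb P(\Gamma_0\cap\Gamma_{-1},\ Y_{-2}\in S\mid Y_0),
\end{aligned}
$$

and $\Delta^\pm(Y_0)=\sup_S[\bar\nu(S)-\Pi^\pm(Y_0,S)]$. Then $\mathbb E\Delta^\pm\le2\mathbb P(\Gamma_0^c)+\beta(N)$.

Choose $N$ large and then $\epsilon$ small, so that $K\ge2$, $K^\eta\ge4^{p+1}$, and the set $\Sigma=\{\Delta^+\le1/4,\ \Delta^-\le1/4\}$ has $\bar\nu(\Sigma)\ge1-\eta/2$. This is possible because $p$ does not depend on $N$.

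For $Y\in\Sigma$ we have $\Pi^\pm(Y,\Sigma)\ge1/2$. Apply the Markov property in both time directions. On $\{Y_0\in\Sigma\}$, the events $\Gamma_j$ with $-2q<j\le2q$ all hold with conditional probability at least $4^{-q}$. For $q=(J+1)(p+1)$ they imply $E$.

Finally, take $X_1=\{x:\mathbb P(Y_0\in\Sigma\mid x_0=x)\ge1/2\}$ and $c_1=4^{-p-2}$. Markov's inequality gives $\nu(X_1)\ge1-\eta$. ∎

To locate a regressor we need $f$ along a stretch of the trajectory. To learn $f$ along that stretch we need other located regressors nearby. The next lemma extracts a family of stretches that meets this circular requirement.

**Lemma 3 (pruning).** *Let $E,E_1,\dots,E_R$ be events, let $\Phi_a:E_a\to[-1,1]^D$ be measurable maps, and let $p_0>0$ and $L\ge2$. There is an event $E^*\subset E$ with*

$$\mathbb P(E\setminus E^*)\le C_DRp_0\log L,$$

*where $C_D$ depends only on $D$, such that the following holds for each $a$. The set $E^*\cap E_a$ contains at most $C_D$ disjoint "clusters" $\mathcal C$, each of probability at least $p_0$. For any choice of points $\varphi_{\mathcal C}\in\operatorname{conv}\Phi_a(\mathcal C)$ and any $\omega\in E^*\cap E_a$, there are numbers $\lambda_{\mathcal C}$ with*

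$$\sum_{\mathcal C}|\lambda_{\mathcal C}|\le4D,\qquad\Big|\Phi_a(\omega)-\sum_{\mathcal C}\lambda_{\mathcal C}\varphi_{\mathcal C}\Big|\le4D/L.$$

*Proof.* Start with $E^*=E$. For an index $a$, let $\mathcal K$ be the closed symmetric convex hull of $\Phi_a(E^*\cap E_a)$ and the cube $[-1/L,1/L]^D$. Partition $\mathcal K$ into at most $C_D$ Borel pieces, each of diameter at most $1/(4D)$ in the norm whose unit ball is $\mathcal K$. The clusters are those preimages of pieces in $E^*\cap E_a$ that have probability at least $p_0$. Define $\mathcal K'$ in the same way as $\mathcal K$, using only the clusters and the cube.

If $\operatorname{vol}\mathcal K'<\frac12\operatorname{vol}\mathcal K$ for some $a$, delete the other preimages from $E^*$ and start again. This removes probability at most $C_Dp_0$. The bodies $\mathcal K$ only shrink, and their volumes lie between $(2/L)^D$ and $2^D$. So each index causes at most $D\log_2L$ deletions.

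At termination, $\operatorname{vol}\mathcal K'\ge\frac12\operatorname{vol}\mathcal K$ for every $a$. Fix a direction. Let $l'$ and $l$ be the lengths of the central chords of the two bodies in that direction, and let $A$ be the area of the projection of $\mathcal K$ along it. Chord length is a concave function, maximal at the centre. Hence $\operatorname{vol}\mathcal K'\le l'A$ and $\operatorname{vol}\mathcal K\ge lA/D$. It follows that $\mathcal K\subset2D\mathcal K'$.

Let $\mathcal H$ be the symmetric convex hull of the $\varphi_{\mathcal C}$ and the cube. Then $\mathcal K'\subset\mathcal H+\mathcal K/(4D)$, so $\mathcal K\subset2D\mathcal H+\mathcal K/2$. Comparing support functions gives $\mathcal K\subset4D\mathcal H$, which is the claim. ∎

**Proof of Theorem 2.** It suffices to take $\eta<s/(2s+d)$ and to prove the statement with $2\eta$ in place of $\eta$.

*Step 1: constants.* The constants $C_0,C_1,C_2\ge1$ appear below and depend only on $d,s,B$. Take $K,\ell,M,\epsilon$ from Lemma 2, and put $\theta=1/(4KMC_1)$.

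Let $X_0$ be the set of $x\in\operatorname{supp}\nu$ such that $\operatorname{supp}\nu$ fills at least half of the cube of side $h_*$ centred at $x$. Since $\nu$ has a density, Lebesgue's density theorem gives $\nu(X_0)\to1$ as $h_*\to0$. Fix $h_*\le1$ with $\nu(X_0)\ge1-\epsilon$ and $C_2h_*^{s-1}\le\theta/2$.

Put $r_0=C_0\mu$. Choose $\mu_0$ so that, for all $\mu\le\mu_0$,

$$
\begin{gathered}
C_2\mu/h_*\le\theta/2,\qquad 2r_0\le h_*,\qquad r_0^{s-1}\le\theta,\qquad r_0\le\theta^{s-1},\\
d^2Br_0^{\min(1,s-1)}\le1/(8KM).
\end{gathered}\tag{9}
$$

From now on $\mu$ is fixed and $L$ is large. Put

$$\delta=L^{-s/(2s+d)+\eta},\qquad r_i=r_0K^{-i},\qquad p_0=L^{-1+\eta}\delta^{-2}.$$

Let $J$ be the least integer with $r_{J-1}\le\delta$. Then $J=O(\log L)$ and $r_{J-1}\ge\delta/K$. In particular, $(2J+1)\ell+m\le k$.

*Step 2: pruning.* View the event $E$ of Lemma 2 as a set of regressor sequences $\omega=(\omega_\tau)_{|\tau|\le(J+1)\ell}$. Since $K^J=O(L^{1/2})$, there is $c_2>0$, independent of $L$, such that

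$$\mathbb P(E\mid x_0)\ge c_2L^{-\eta/2}\quad\text{on }\{x_0\in X_1\}.\tag{10}$$

For $1\le i\le J$, tile $X$ with cubes $Q$ of side $H_i=(\theta r_{i-1})^{1/s}$ and centres $x_Q$. By (9), $r_{i-1}\le H_i\le\theta$. For each triple $(i,j,Q)$ with $|j|\le(J-i)\ell$, define on the set $\{\omega_j\in Q\}$ the map

$$\Phi_{i,j,Q}(\omega)=\big(((\omega_j-x_Q)/H_i)^\alpha\big)_{|\alpha|<s}.$$

There are $O(\delta^{-d/s}\log^2L)$ triples. Lemma 3 gives clusters and an event $E^*$ with

$$\mathbb P(E\setminus E^*)=O\big(L^{-1+\eta}\delta^{-2-d/s}\log^3L\big)=O(L^{-\eta}\log^3L).\tag{11}$$

*Step 3: the good event.* Say that window $t$ *belongs* to a cluster of index $(i,j,Q)$ if the sequence $(x_{t-j+\tau})_{|\tau|\le(J+1)\ell}$ lies in that cluster. In this case $x_t\in Q$. By stationarity, belonging has probability at least $p_0$. We work on the event where:

- the conclusions of Theorem 1 hold;
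- every point of $\operatorname{supp}\nu$ is within $\mu$ of $x_t$ for some $t$ in batch 0;
- at least $np_0/2$ windows of batch $i$ belong to each cluster of index $(i,j,Q)$.

The true regressor sequences of the windows are within total variation $L\beta(k)=o(1/L)$ of independent ones. For independent windows, the second property fails with probability exponentially small in $n$, by compactness of the support. The third fails with probability at most $e^{-np_0/8}$ per cluster, and $np_0\ge L^{\eta/2}$. So the good event has probability at least $1-2/L$.

On this event, $W_0^0\le C\mu$ on $\operatorname{supp}\nu$. By Lemma 1, every $c\in X$ within $h_*$ of $X_0$ satisfies

$$W_i^\alpha(c)\le W_0^\alpha(c)\le C_2(\mu/h_*+h_*^{s-1})\le\theta,\qquad|\alpha|=1.\tag{12}$$

We now prove by induction on $i=1,\dots,J$ that

$$W_i^0(x)\le\frac{r_{i-1}}{4KM}\tag{13}$$

whenever $\omega\in E^*$, $|j|\le(J-i)\ell$, $x\in X$ and $|x-\omega_j|\le r_{i-1}$. Assume this for all indices less than $i$.

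*Step 4: the regressors are located.* Take a window of batch $i$ that belongs to a cluster of index $(i,j,Q)$. Renumber time so that its centre is $j$. Its true regressors then form an element of $E^*$. Let $v$ be admissible, and let $e_\tau$ consist of the first $m$ entries of $x_\tau(v)-x_\tau$. The other entries vanish. We claim that

$$|e_\tau|\le r_q\qquad\text{for }0\le q\le i-1,\quad|\tau|\le(J-q-1)\ell.\tag{14}$$

At unmasked times, $|v_\tau-z_\tau|\le3\mu$. At the $m+1$ masked times, (3) and the Lipschitz bounds give

$$|v_\tau-z_\tau|\le W_0^0(x_\tau)+3\gamma|e_\tau|+(1+\gamma)/L\le C\mu+3\gamma|e_\tau|.$$

Applying this $m+1$ times gives $|v_\tau-z_\tau|\le C_0\mu=r_0$ throughout the window. This defines $C_0$ and proves (14) for $q=0$.

Suppose that (14) holds for $q-1$. For $|\tau|\le(J-q)\ell$, the only nonzero entry of $e_{\tau+1}-A_\tau e_\tau$ is

$$v_\tau-z_\tau-\nabla f(x_\tau)\cdot(x_\tau(v)-x_\tau).$$

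By (3), by (13) at index $q$, and by (9), its modulus is at most

$$W_q^0(x_\tau(v))+\frac{1+\gamma}L+d^2Br_{q-1}^{\min(s,2)}\le\frac{r_{q-1}}{2KM}.$$

Inequality (7) now gives $|e_\tau|\le r_{q-1}/K=r_q$ for $|\tau|\le(J-q-1)\ell$. This proves (14).

Taking $q=i-1$ and $\tau=j$, we conclude that every such window has $\rho_t\le3r_{i-1}$.

*Step 5: the bounds contract.* Write $r=r_{i-1}$ and $h=H_i$. Take $\omega,j,x$ as in (13). Let $Q$ be the cube containing $\omega_j$, and let $c\in\mathcal G$ be nearest to $x$. Then $|c-\omega_j|\le2r$, so (12) applies at $c$.

For each cluster of index $(i,j,Q)$, let $\varphi_{\mathcal C}$ be the average of $\Phi_{i,j,Q}$ over the windows of batch $i$ that belong to it. Spread the coefficient $\lambda_{\mathcal C}$ of Lemma 3 evenly over those windows. The constant entry of $\Phi$ shows that these weights sum to $1+O(1/L)$. Normalize them to sum to one. We obtain

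$$\|w\|_1\le C,\qquad\|w\|_2\le\frac C{\sqrt{np_0}},\qquad\Big|\sum_tw_t(x_t-c)^\alpha-(\omega_j-c)^\alpha\Big|\le\frac CL.$$

These weights depend on the true trajectory. They serve only to bound the minimum of (4).

On their support, Step 4 gives $\rho_t\le3r$ and $h_t\le Ch$. By (6), the bracket that multiplies $b_\alpha$ in (4) is at most $C(rh^{|\alpha|-1}+1/L)$. Using (12) for $|\alpha|=1$, we get

$$\mathcal E_c\le C\big(\theta r+rh+h^s+L^{-1}+\kappa/\sqrt{np_0}\big).$$

Here $h\le\theta$ and $h^s=\theta r$. The last two terms are $o(\delta)$, while $r\ge\delta/K$. Therefore

$$W_i^0(x)\le2\mathcal E_c+2\gamma/L\le C_1\theta r=\frac r{4KM}.$$

The constant $C_1$ so defined depends only on $d,s,B$. This completes the induction.

*Step 6: conclusion.* Let $S$ be the closure of $\{\omega_0:\omega\in E^*\}$. By (13) with $i=J$, we have $W^0\le\delta$ on $S$. By (10) and (11),

$$\nu(X_1\setminus S)\le\frac{\mathbb P(E\setminus E^*)}{c_2L^{-\eta/2}}\to0.$$

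Tile $X$ with cubes of side $\delta^{1/s}$. Obtain $S_L$ from $S$ by discarding the cubes in which $S$ has relative volume less than $\sigma$. The discarded part of $S$ has volume at most $4^d\sigma$. By absolute continuity, its $\nu$-measure is at most $\eta/2$ for a suitable fixed $\sigma>0$. Hence $\nu(S_L)\ge1-2\eta$ for large $L$.

By Lemma 1, every $x\in X$ within $\delta^{1/s}$ of $S_L$ satisfies

$$W^\alpha(x)\le2C_\sigma\delta^{1-|\alpha|/s}\le L^{-\frac{s-|\alpha|}{2s+d}+2\eta},\qquad 1\le|\alpha|<s.\tag{15}$$

This proves the theorem. ∎

**Proof of Theorem 3.** We use $\delta$ and $S_L$ from the preceding proof, run with $\eta/2$. With probability at least $1-H\eta$, all of $x'_1,\dots,x'_H$ lie in $S_L$. The function $\hat f$ is $\gamma$-Lipschitz and is within $\delta$ of $f$ on $S_L$. By induction, the simulation error is at most $(1+\gamma)^H\delta$, which gives (i).

For large $L$ this error is less than $\delta^{1/s}$, so (15) applies at the simulated regressors. The gradient of $f$ is Hölder continuous with exponent $\min(1,s-1)$. Hence the estimated gradients differ from $\nabla f(x'_t)$ by $O(\delta^{1-1/s})$. The sensitivities are fixed polynomials in these bounded gradients, which gives (ii). ∎

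**Proof of Theorem 4.** We use Assouad's argument at all scales at once, as in [22]. Let $\Omega=[-1/4,1/4]^d$, and let $\mathcal Q_j$ be its partition into cubes of side $2^{-j}$. Let $\psi$ be smooth and supported in the open unit cube, with $\partial^\alpha\psi=1$ on the concentric cube of half the side. Let $\psi_Q$ be its copy transported to $Q$.

Let $f_0(x_t)$ be half the first component of $u_{t-m}$. For independent fair signs $\varsigma_Q$, put

$$f_\varsigma=f_0+\sum_{j\ge1}a_j\sum_{Q\in\mathcal Q_j}\varsigma_Q\psi_Q,\qquad a_j=\epsilon j^{-2}2^{-js}.$$

For small $\epsilon$ we have $f_\varsigma\in\mathcal F$, $|f_\varsigma|\le1$, and $|\partial_if_\varsigma|\le1/(2m)$ for $i\le m$. So there is a stationary solution determined by the past inputs, and all exponents are negative.

Fix $x_0$ and all components of $u_0,\dots,u_{m-1}$ other than the first. Then $x_{2m}$ is a function of the $d$ remaining input variables. Up to ordering, this function is a diagonal linear map with entries $1/2$ or $1$, plus a term of $C^1$ norm $O(\epsilon)$. It is therefore bi-Lipschitz, and its image covers $\Omega$. Thus the $2m$-step transition density is bounded above, and is bounded below on $\Omega$, by constants depending only on $d$. The same bounds hold for the density of $\nu$. Doeblin's condition gives Assumption 2.

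Take $j=\lceil\log_2L/(2s+d)\rceil$ and flip one sign $\varsigma_Q$ with $Q\in\mathcal Q_j$. The two stationary outputs driven by the same input satisfy

$$|z_t-z'_t|\le\frac1{2m}\sum_{i=1}^m|z_{t-i}-z'_{t-i}|+Ca_j\mathbf 1\{x_t\in Q\}.$$

Taking $L^2$ norms gives $\mathbb E|z_t-z'_t|^2\le Ca_j^22^{-jd}$.

Let the noise have density $\mu^{-1}\cos^2(\pi\xi/(2\mu))$ on $[-\mu,\mu]$. The squared Hellinger distance between this density and its translate by $b$ is at most $Cb^2/\mu^2$. The two records therefore have squared Hellinger distance at most $CLa_j^22^{-jd}/\mu^2$, which tends to zero.

Call $Q$ *missed* if $|\hat g-\partial^\alpha f_\varsigma|\ge a_j2^{j|\alpha|}$ on at least half of its central cube. Any given estimate misses $Q$ for at least one of the two values of $\varsigma_Q$. So the expected fraction of missed cubes is at least $1/2-o(1)$. With probability at least $1/3-o(1)$, that fraction is at least $1/4$. The event in the theorem then occurs, by the lower bound on the density.

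Apply the reverse Fatou lemma to the average over $\varsigma$, first as $L\to\infty$ and then along $\mu=1,1/2,1/3,\dots$. This yields a single $\varsigma$ with the stated property. ∎

**Proof of Theorem 5.** Let $\phi_{t+1}=G_{\pm u_t/5}(\phi_t)$ and $z_t=\cos\phi_t$. If $\phi$ is uniform, then $\chi_v^{-1}(2\phi)$ has density proportional to $1+v\cos(\cdot)$, and doubling makes it uniform again. So every $G_v$ preserves the uniform law. This gives a stationary regime in which $\nu$ has a density.

The derivative of the system with respect to $z$ is $G_v'(\phi_t)\sin\phi_{t+1}/\sin\phi_t$. Since $\log|\sin\phi|$ is integrable, the Lyapunov exponent equals $\mathbb E\log G_v'$, which is at least $\log(10/3)$.

For mixing, consider zero-mean signed densities of bounded variation on the circle. Doubling multiplies the variation by at most $1/2$. Transport by $\chi_v^{-1}$ sends $p$ to $(p\circ\chi_v)\chi_v'$, and multiplies the variation by at most $1+5|v|\le2$. So each $G_v$ multiplies it by at most $1/2$.

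Given $\phi_0$ with $\sin2\phi_0\ne0$, the variable $\psi=\chi_v^{-1}(2\phi_0)$ is monotone in $v$, and $|\sin\psi|$ is comparable to $|\sin2\phi_0|$. On its range, its density is $\frac52(1+v\cos\psi)/|\sin\psi|$. This density has variation at most $C/|\sin2\phi_0|$. Consequently

$$\beta(n)\le\mathbb E\min\big(1,\,C2^{-n}/|\sin2\phi_0|\big)\le C2^{-n/2}.$$

Finally, let $y_t=\pm1$ with probabilities $(1\pm z_t)/2$, independently given the trajectory. Assumption 1 holds with $\mu=2$. Condition on $u_1,\dots,u_L$. Each $\phi_t$ with $1\le t\le L$ is still uniform. For $t_1<\dots<t_q$, adding $\pi$ to $\phi_{t_1}$ changes the sign of $z_{t_1}$ and leaves all later outputs unchanged. Hence the conditional mean of $y_{t_1}\cdots y_{t_q}$, which equals that of $z_{t_1}\cdots z_{t_q}$, is zero. All nonconstant Walsh moments vanish, so the $y_t$ are fair independent signs whatever the input. ∎
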